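# Tight Lower Limits of Discrete Universal Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case excess loss, or regret, of a denoiser over the omniscient $k$-th order sliding window denoiser on a discrete memoryless channel. Viswanathan and Ordentlich bounded this regret from below in terms of a loss-neutral input distribution. We show that their bound holds with *any* input distribution of full support in its place, and we give a version valid for all $n$ and $k$. For every non-trivial loss and every invertible $M$-ary channel that maps some full-support input to the uniform output, the minimax regret is therefore of exact order $\min\{1,M^k/\sqrt{n-2k}\}$. The Discrete Universal Denoiser (DUDE) is then optimal within a factor that depends on neither $n$ nor $k$.

If the transition probabilities are also positive, we identify the coefficient of $n^{-1/2}$, up to a relative error that vanishes with $k$, as a maximum over stationary sources. The key step shows that the regret in the corresponding compound decision problem is smaller by a power of $k$.

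## 1 Introduction

A denoiser observes the output of a known discrete memoryless channel and estimates the input. Weissman *et al.* [1] introduced the DUDE and compared it with the best $k$-th order sliding window denoiser chosen with knowledge of both the clean and the noisy sequence. For sequences of length $n$ over $M$ symbols they bounded its regret by $O(\sqrt k\,M^k/\sqrt n)$. Such bounds are also the yardstick for denoisers that adapt to $k$ [3].

Viswanathan and Ordentlich [2] proved a converse. For fixed $k$, and more generally for $k=o(\log n)$, every denoiser has regret at least a constant times

$$\frac1{\sqrt n}\Big(\sum_z\sqrt{\mathbf P^T\pi_z}\Big)^{2k}.\tag{1}$$

Here $\pi_z$ is a column of the channel matrix, and $\mathbf P$ must be *loss-neutral*, meaning that it creates a tie between two reconstructions. Because of this restriction, the two bounds typically differ by a factor exponential in $k$. On a binary symmetric channel with crossover probability $0.01$ and Hamming loss, (1) grows like $1.28^k$ and the upper bound like $2^k$.

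We remove the restriction. For every channel and loss covered by [2], the bound (1) holds for all $\mathbf P$ of full support, with a constant independent of $k$. The proof constructs a source with memory. Within any one window its distribution is within a constant factor of the i.i.d. distribution $\mathbf P$, yet a constant fraction of its positions are exactly tied. For a large class of channels this closes the gap up to a constant, for all $n$ and $k$.

We then turn to the constant itself. For invertible channels with positive entries, we show that the regret against the compound decision benchmark [4, 5] is $O(k^{-1/40}M^k/\sqrt n)$ for large $n$. This leads to a variational formula for the leading coefficient of the omniscient regret.

Several ingredients come from earlier work. Averaging over a source with ties is the method of [2], which follows Cover [6]. The density of our source is a hard-core partition function with signed weights, a device familiar from the study of one-dependent processes [7, 8, 9]. Yu and Verdú [10] used models of the joint law to estimate two-sided conditional distributions for denoising, and the redundancy of those distributions also underlies Section 4. There we use sample splitting, posterior resampling and the trace–rank inequality (see, e.g., [11]), all of which are standard.

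Section 2 fixes notation. Section 3 proves the lower bound and matches it. Section 4 treats the compound decision problem, and Section 5 derives the leading constant. Section 6 describes what remains open.

## 2 Notation

We follow [1, 2]. The alphabet $\mathcal A$ has $M\ge2$ symbols. The channel matrix $\mathbf\Pi$ has columns $\pi_z$, the loss matrix $\mathbf\Lambda$ has columns $\lambda_a$, and $\odot$ is the componentwise product. The clean sequence is $x^n$ and the noisy one is $Z^n$.

Let $N=n-2k\geq 1$. The loss of a denoiser $\hat X^n$ is

$$L_{\hat X^n}(x^n,Z^n)=\frac1N\sum_{i=k+1}^{n-k}\Lambda\big(x_i,\hat X^n(Z^n)[i]\big).$$

A *window* is a string $c=c_{-k}^k$. Its *context* is the string of length $2k$ obtained by deleting the center $c_0$. Define the vectors

$$\mathbf q_c[x]=\frac1N\big|\{k<i\le n-k:\ Z_{i-k}^{i+k}=c,\ x_i=x\}\big|,\qquad \bar{\mathbf q}_c=E\,\mathbf q_c .$$

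The omniscient and compound benchmarks are

$$\hat D_k(x^n)=E\sum_c\min_a\lambda_a^T\mathbf q_c,\qquad \bar D_k(x^n)=\sum_c\min_a\lambda_a^T\bar{\mathbf q}_c ,$$

and $\hat D_k\le\bar D_k$. The minimax regret is

$$\hat R_k^*(n)=\min_{\hat X^n}\max_{x^n}\big(E\,L_{\hat X^n}(x^n,Z^n)-\hat D_k(x^n)\big),$$

and $\bar R_k^*(n)$ is defined likewise with $\bar D_k$. Denoisers may be randomized, so our lower bounds apply in particular to deterministic ones.

A distribution $\mathbf P$ is *loss-neutral* with respect to $(t,a,b)$ if $a$ and $b$ both minimize $\lambda_{a'}^T(\mathbf P\odot\pi_t)$ over $a'$, and $\mathbf P\odot\pi_t\odot(\lambda_a-\lambda_b)\ne0$. The pair $(\mathbf\Pi,\mathbf\Lambda)$ is *neutralizable* if such a distribution exists. Otherwise the denoising problem is trivial [2].

We call $\mathbf P$ *admissible* if its support contains the support of a loss-neutral distribution. For a neutralizable pair, every $\mathbf P$ of full support is admissible.

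We write $\mathbf Q(z)=\mathbf P^T\pi_z$ for the output distribution and extend it to strings as a product. Its smallest and largest positive entries are $Q_{\min}$ and $Q_{\max}$. The letters $C$ and $\eta$ denote positive constants that may change from line to line but never depend on $n$ or $k$.

## 3 Main Result

Put $\psi(q)=\min\{q,\sqrt{q/N}\}$. Our main result, Theorem 5, is that every admissible $\mathbf P$ satisfies

$$\hat R_k^*(n)\ge\eta\sum_{u\in\mathcal A^{2k}}\psi(\mathbf Q(u))\qquad\text{for all }k\ge0,\ n>2k.\tag{2}$$

Subsection 3.1 lists the properties that a source needs in order to give (2). Subsections 3.2 and 3.3 construct the source. Subsection 3.4 proves the theorem and the matching upper bound.

### 3.1 Ties and regret

**Lemma 1.** Let $\mathbf P^*$ be loss-neutral with respect to $(t,a,b)$. Let $\hat x:\mathcal A\to\mathcal A$ satisfy $\hat x(t)=a$, and let $\mathcal T$ be a set of windows with center $t$. Suppose that a random clean sequence $X$ of length at least $n$, with output $Z$, has the following properties.

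(i) For every $i$, the reconstruction $\hat x(Z_i)$ minimizes the expected loss at $i$ given $Z$.

(ii) Given $Z$, the symbols $X_i$ with $k<i\le n-k$ and $Z_{i-k}^{i+k}\in\mathcal T$ are i.i.d., with law proportional to $\mathbf P^*\odot\pi_t$.

(iii) For $c\in\mathcal T$, the number $N_c$ of occurrences of $c$ in $Z^n$ satisfies
$$EN_c\ge N\mathbf Q(c)/B,\qquad EN_c^2\le B\big(N\mathbf Q(c)+N^2\mathbf Q(c)^2\big).$$

Then $\hat R_k^*(n)\ge\eta B^{-2}\sum_{c\in\mathcal T}\psi(\mathbf Q(c))$, where $\eta$ depends only on $\mathbf\Pi,\mathbf\Lambda,\mathbf P^*$.

**Proof** By (i), no denoiser has smaller average loss than $\hat x$. The omniscient denoiser can follow $\hat x$ outside $\mathcal T$ and use the better of $a$ and $b$ on each $c\in\mathcal T$.

Let $S_c$ be the sum of $\Lambda(X_i,a)-\Lambda(X_i,b)$ over the occurrences of $c$. Given $Z$, this is a sum of $N_c$ i.i.d. bounded variables with mean zero and positive variance. Hence

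$$\hat R_k^*(n)\ge\frac1N\sum_{c\in\mathcal T}ES_c^+=\frac1{2N}\sum_{c\in\mathcal T}E|S_c|.$$

Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}$. Applied to $S_c$ given $Z$, it yields $E|S_c|\ge\eta E\sqrt{N_c}$. Applied to $\sqrt{N_c}$, it yields $E\sqrt{N_c}\ge N\psi(\mathbf Q(c))/(\sqrt2B^2)$. □

Suppose that $\mathbf P$ is itself loss-neutral. Take $X$ i.i.d. according to $\mathbf P$, and let $\mathcal T$ contain all windows with center $t$. Properties (i) and (ii) are immediate. Two occurrences of $c$ at given positions at distance $h\le2k$ have probability at most $\mathbf Q(c)Q_{\max}^h$. This gives (iii) when $Q_{\max}<1$, and when $Q_{\max}=1$ the counts are deterministic. So (2) holds in this case.

Let $\mathcal X$ and $\mathcal Z$ be the supports of $\mathbf P$ and $\mathbf Q$. If the rows of $\mathbf\Pi$ indexed by $\mathcal X$ are all equal, a loss-neutral distribution supported in $\mathcal X$ also has output $\mathbf Q$, and (2) again holds. For the construction we may therefore assume that $\mathbf P$ is admissible but not loss-neutral, and that these rows are not all equal. In particular $Q_{\max}<1$.

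Let $\hat x(z)$ minimize $\lambda_a^T(\mathbf P\odot\pi_z)$ over $a$. For $F:\mathcal X\to\mathbb R$ put

$$H_{z,a}(F)=\sum_{x\in\mathcal X}\mathbf P[x]\,\mathbf\Pi(x,z)\big(\Lambda(x,a)-\Lambda(x,\hat x(z))\big)F(x).$$

Let $\mathcal K$ be the convex cone on which all these linear forms are nonnegative. If the law of a clean symbol has a density in $\mathcal K$ relative to $\mathbf P$, then $\hat x$ is a Bayes rule for that symbol.

**Lemma 2.** The cone $\mathcal K$ contains a neighborhood of the constant function $1$. It also contains a strictly positive function $1+v$ such that $\mathbf P^*=\mathbf P\odot(1+v)$ is a distribution, loss-neutral with respect to $(t,\hat x(t),b)$ for some $t\in\mathcal Z$ and $b\in\mathcal A$.

**Proof** Since $\mathbf P$ is not loss-neutral, each form is either identically zero or positive at $1$. This proves the first claim.

Suppose that no form has a negative coefficient. Then for any $\mathbf P'$ supported in $\mathcal X$, every Bayes response $a$ to $z$ satisfies $\mathbf P'\odot\pi_z\odot(\lambda_a-\lambda_{\hat x(z)})=0$. So no such $\mathbf P'$ is loss-neutral, which contradicts admissibility.

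Hence some strictly positive density lies outside $\mathcal K$. Let $1+v$ be the last point of $\mathcal K$ on the segment from $1$ to that density. A nonzero form $H_{t,b}$ vanishes there. □

**Example 1.** Consider the binary symmetric channel (BSC) with crossover probability $0<\delta<1/2$, Hamming loss, and uniform $\mathbf P$. Then $\hat x(z)=z$, and the densities in $\mathcal K$ are those with $\delta\le\Pr(X=1)\le1-\delta$. We can take $\mathbf P^*=[1-\delta\ \ \delta]^T$. We need a source for which the probability of a 1, given all the other outputs, never leaves this interval and often equals $\delta$ exactly. □

### 3.2 Three functions on a block

The source is built from blocks of a large constant length $L$. In this subsection and the next, constants do not depend on $L$. A quantity is *negligible* if it is $O(e^{-\eta L})$ uniformly in its arguments, and $\approx$ denotes equality up to a negligible term.

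Let $X^L$ be i.i.d. according to $\mathbf P$. For $f:\mathcal X^L\to\mathbb R$ and $y\in\mathcal Z^L$ write

$$\bar f(y)=E[f(X^L)\mid Z^L=y].$$

Write $\bar f(y\,|\,j,x)$ for the same expectation with the condition $Z_j=y_j$ replaced by $X_j=x$.

The posteriors of a single symbol given $z\in\mathcal Z$ are not all equal. Choose $s:\mathcal X\to\mathbb R$ so that $\bar s(z)=E[s(X)\mid Z=z]$ takes different values on different posteriors. Shift and scale $s$ so that $\bar s$ has maximum $1$ and minimum $-1$, attained at symbols $z_{+1}$ and $z_{-1}$. Then $|Es(X)|<1$.

Fix $\epsilon\in(0,1/10]$ such that

$$3\epsilon\le1-|Es(X)|,\qquad 1+(1+2\epsilon)^3\min_x v(x)>0.\tag{3}$$

Take $L=2^q-1$. There is a $\pm1$ sequence $\zeta$ of period $L$ whose sum over a period and whose out-of-phase periodic autocorrelations all equal $-1$. A maximal-length shift register sequence has these properties [12].

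Define vectors $w^\iota\in\{\pm1\}^L$, indexed by $\iota\in\{+,-,1,\dots,L\}$, by

$$w^+_j=1,\qquad w^-_j=-1,\qquad w^r_j=\zeta_{j-r}.$$

Any two of them differ in at least $(L-1)/2$ places. On $\mathbb R^L$ we use $\langle w,w'\rangle=\frac1L\sum_jw_jw'_j$ and the seminorm $\|w\|=\max_\iota|\langle w,w^\iota\rangle|$.

For $y\in\mathcal Z^L$ let

$$d_\iota(y)=\frac1L\sum_{j\ne\iota}|\bar s(y_j)-w^\iota_j|,$$

where no term is omitted if $\iota=\pm$. Say that $y$ *matches* $\iota$ if $d_\iota(y)=0$, and is *near* $\iota$ if $d_\iota(y)<3\epsilon$. If $y$ does not match $\iota$, then $d_\iota(y)\ge\eta/L$. Since $d_\iota+d_{\iota'}\ge1-5/L$ for $\iota\neq\iota'$, each $y$ is near at most one index.

For $x\in\mathcal X^L$ let $s^\iota(x)$ be the vector $(s(x_j))_j$, except that for $\iota=r$ its $r$-th coordinate is replaced by $w^r_r$. Let $\chi$ equal $1$ on $[0,\epsilon]$, equal $0$ on $[2\epsilon,\infty)$, and be linear in between. Put

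$$b_\iota(x)=\chi\big(\|s^\iota(x)-w^\iota\|\big)\,\langle s^\iota(x),w^\iota\rangle .$$

For large $L$ these functions have three properties.

* **(B1)** They take values in $[0,1+2\epsilon]$ and have disjoint supports. Changing one coordinate changes $b_\iota$ by $O(1/L)$, and $b_r$ does not depend on $x_r$.
* **(B2)** $Eb_\iota\approx0$. If $y$ is not near $\iota$, then $\bar b_\iota(y)\approx0$ and $\bar b_\iota(y\,|\,j,x)\approx0$.
* **(B3)** If $y$ matches $\iota$, then $\bar b_\iota(y)\approx1$. Otherwise $\bar b_\iota(y)\le1-\eta/L$.

Property (B1) follows from the definition and from $\|w^\iota-w^{\iota'}\|\ge1-1/L$.

For the others, note that the coordinates of $X^L$ are independent under each of the laws involved. By Hoeffding's inequality and a union bound over $L+2$ indices, $s^\iota(X^L)$ is within $\epsilon/2$ of its mean except with negligible probability. Given $Z^L=y$, this mean is at distance exactly $d_\iota(y)$ from $w^\iota$, and its inner product with $w^\iota$ is $1-d_\iota(y)$. Changing the condition at one coordinate moves the mean by $O(1/L)$. Without conditioning, the inner product is at most $1-3\epsilon+O(1/L)$, by (3).

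These facts give (B2) and the first part of (B3). They also give $\bar b_\iota(y)\le1-d_\iota(y)$, up to a negligible term, when $y$ is near $\iota$. This proves the rest of (B3).

Approximate ties do not suffice, because $n$ may be arbitrarily large compared with $L$. The next lemma makes the relevant values exact.

**Lemma 3.** For large $L$ there are functions

$$f_1\approx b_+,\qquad f_2\approx\sum_{r=1}^Lv(x_r)\,b_r,\qquad f_3\approx b_-$$

on $\mathcal X^L$, each of mean zero, such that

$$\begin{aligned}(\bar f_1,\bar f_2,\bar f_3)(y)&=(1,0,0)&&\text{if $y$ matches }+,\\ (\bar f_1,\bar f_2,\bar f_3)(y\,|\,r,x)&=(0,v(x),0)&&\text{if $y$ matches }r,\\ (\bar f_1,\bar f_2,\bar f_3)(y)&=(0,0,1)&&\text{if $y$ matches }-.\end{aligned}\tag{4}$$

**Proof** All strings that match $\iota$ give the same posteriors at the coordinates $j\ne\iota$. So we are prescribing the values of $3+L|\mathcal X|$ linear functionals: the mean, one functional for each of $+$ and $-$, and one for each pair $(r,x)$.

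Evaluate these functionals on the bounded functions

$$1-\sum_\iota b_\iota,\qquad b_+,\qquad b_-,\qquad 1(x_r=x)\,b_r .$$

By (B1)–(B3), the resulting square matrix is the identity plus a negligible matrix. The three displayed approximants satisfy the required equations up to negligible errors. As the dimension is $O(L)$, these errors can be removed by adding linear combinations with negligible coefficients. □

We record two consequences. First, at any argument at most one of $f_1,f_2,f_3$ is non-negligible, and the same is true of $\bar f_1,\bar f_2,\bar f_3$. Second, by (3) there is a constant $\kappa\in(0,1/2)$ such that

$$2\kappa\le1+f_1(x)f_2(x')f_3(x'')\le\frac1{2\kappa}\qquad\text{for all }x,x',x''\in\mathcal X^L.\tag{5}$$

By averaging, (5) also holds for the barred functions.

### 3.3 A chain of blocks

For blocks $x^{(1)},\dots,x^{(m)}\in\mathcal X^L$, give the triple centered at $i$ the weight

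$$\phi_i=f_1(x^{(i-1)})\,f_2(x^{(i)})\,f_3(x^{(i+1)}).$$

Define

$$\Xi_{i,i'}=\sum_I\prod_{l\in I}\phi_l ,$$

where $I$ ranges over the sets of centers of pairwise disjoint triples contained in $\{i,\dots,i'\}$. The empty set contributes $1$. Let $\bar\Xi_{i,i'}$ be the same expression with $\bar f_\nu(y^{(l)})$ in place of $f_\nu(x^{(l)})$. Each product uses a block at most once, so $\bar\Xi$ is the conditional expectation of $\Xi$ given the outputs, under the i.i.d. law.

**Lemma 4.** For large $L$ and every $m$, the function $\Xi_{1,m}$ is a probability density relative to the i.i.d. law $\mathbf P$. The resulting chain has the following properties.

(a) The blocks $i,\dots,i'$ have density $\Xi_{i,i'}$, and their outputs have density $\bar\Xi_{i,i'}$ relative to $\mathbf Q$. The blocks strictly to the left of a given block are independent of those strictly to its right.

(b) Adding a block at either end of an interval multiplies $\Xi$, and likewise $\bar\Xi$, by a factor in $[\kappa,1/\kappa]$.

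(c) The law of any clean symbol, given the outputs at all other positions, has a density in $\mathcal K$.

**Proof** We have $\Xi_{1,i}=\Xi_{1,i-1}+\phi_{i-1}\Xi_{1,i-3}$. The ratios $r_i=\Xi_{1,i}/\Xi_{1,i-1}$ thus satisfy

$$r_1=r_2=1,\qquad r_i=1+\frac{\phi_{i-1}}{r_{i-1}r_{i-2}}.$$

Suppose the earlier ratios lie in $[\kappa,1/\kappa]$. Then $|r_l-1|\le|\phi_{l-1}|/\kappa^2$ for $l\le i$, where absent triples have weight zero. Hence

$$|r_i-1-\phi_{i-1}|\le C|\phi_{i-1}|\big(|\phi_{i-2}|+|\phi_{i-3}|\big).$$

The right side is negligible, since overlapping triples apply different functions $f_\nu$ to a common block. By (5), $r_i\in[\kappa,1/\kappa]$.

The same induction applies from the other end, and to $\bar\Xi$. This proves positivity and (b). It also shows that adding a block $y$ multiplies $\bar\Xi$ by

$$1+O(|\bar f_3(y)|)\ \text{ on the right},\qquad 1+O(|\bar f_1(y)|)\ \text{ on the left}.\tag{6}$$

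The $f_\nu$ have mean zero, so integrating out block $i$ turns $\Xi_{1,m}$ into $\Xi_{1,i-1}\Xi_{i+1,m}$. This gives the normalization and (a).

For (c), consider coordinate $j$ of block $i$. Sort the terms of $\Xi_{1,m}$ by the role of block $i$, and divide by $\bar\Xi_{1,i-1}\bar\Xi_{i+1,m}$. The required density is then a positive multiple of

$$F(x)=1+\sum_{\nu=1}^3\alpha_\nu\,\bar f_\nu(y^{(i)}\,|\,j,x),$$

where

$$\alpha_1=\bar f_2(y^{(i+1)})\bar f_3(y^{(i+2)})\frac{\bar\Xi_{i+3,m}}{\bar\Xi_{i+1,m}},\qquad \alpha_3=\bar f_1(y^{(i-2)})\bar f_2(y^{(i-1)})\frac{\bar\Xi_{1,i-3}}{\bar\Xi_{1,i-1}},$$

$$\alpha_2=\bar f_1(y^{(i-1)})\bar f_3(y^{(i+1)})\frac{\bar\Xi_{1,i-2}\,\bar\Xi_{i+2,m}}{\bar\Xi_{1,i-1}\,\bar\Xi_{i+1,m}}.$$

A coefficient is zero if its triple does not fit in the chain. By (6), deleting the ratios of $\bar\Xi$'s changes each $\alpha_\nu$ negligibly. There are three cases.

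*Case 1: $y^{(i)}$ is not near $j$.* By (B1) and (B2), $\bar f_\nu(y^{(i)}|j,x)=\bar f_\nu(y^{(i)})+O(1/L)$. So $F=F_0+O(1/L)$, where $F_0=1+\sum_\nu\alpha_\nu\bar f_\nu(y^{(i)})$ does not depend on $x$. At most one term of this sum is non-negligible, so $F_0\ge\kappa$ by (5). Lemma 2 gives $F\in\mathcal K$.

*Case 2: $y^{(i-1)},y^{(i)},y^{(i+1)}$ match $+,j,-$ respectively.* By (4) and (6), $\alpha_2=1$ and $F=1+v$ exactly. So $F\in\mathcal K$.

*Case 3: $y^{(i)}$ is near $j$, but Case 2 fails.* Then $F\approx1+\tau v$, where

$$\tau=\bar b_+(y^{(i-1)})\,\bar b_j(y^{(i)})\,\bar b_-(y^{(i+1)}),$$

or $\tau=0$ for an end block. By (B3), $0\le\tau\le1-\eta/L$. Therefore $F=\tau(1+v)+(1-\tau)F_1$ with $F_1\approx1$. By Lemma 2 and convexity, $F\in\mathcal K$. □

### 3.4 The bound for all $n$ and $k$

**Theorem 5.** Let $(\mathbf\Pi,\mathbf\Lambda)$ be neutralizable, and let $\mathbf P$ be admissible; in particular, $\mathbf P$ may be any distribution of full support. There is $\eta>0$, depending only on $\mathbf\Pi,\mathbf\Lambda,\mathbf P$, such that for all $k\ge0$ and $n>2k$,

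$$\hat R_k^*(n)\ge\eta\sum_{u\in\mathcal A^{2k}}\min\Big\{\mathbf Q(u),\sqrt{\mathbf Q(u)/N}\Big\}.$$

For $N\ge Q_{\min}^{-2k}$ the right side equals $\eta N^{-1/2}\big(\sum_z\sqrt{\mathbf P^T\pi_z}\big)^{2k}$.

**Proof** We may make the assumptions stated before Lemma 2. Fix $L$ so large that Lemma 4 holds and

$$\kappa^{-1/L}Q_{\max}^{1/2}<1.\tag{7}$$

If $k<3L$, apply Lemma 1 to the i.i.d. source $\mathbf P^*$ and the single window $t\cdots t$. This gives $\hat R_k^*(n)\ge\eta/\sqrt N$. That suffices, because the sum in the theorem is at most $M^{3L}/\sqrt N$.

Now let $k\ge3L$, and put $K=\lfloor(k+1)/L\rfloor-1\ge2$. Cover the positions $1,\dots,n$ by consecutive blocks of length $L$. Group the blocks by their index modulo $K$, and let the $K$ groups be independent chains as in Lemma 4. A triple now spans almost a whole window, so only a bounded number of triples fit inside one.

Let $\mathcal T$ consist of the windows $c\in\mathcal Z^{2k+1}$ with

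$$c_0=t,\qquad c_h=z_{\zeta_h}\ \ (0<|h|<L),\qquad c_{h-KL}=z_{+1},\ \ c_{h+KL}=z_{-1}\ \ (|h|<L).$$

We check the hypotheses of Lemma 1. Property (i) follows from Lemma 4(c).

For (ii), call a position *tied* if its window is in $\mathcal T$. If a tied position is coordinate $r$ of its block, then that block matches $r$, and its two neighbors in the chain match $+$ and $-$. A block matches at most one index, so it contains at most one tied position.

Fix the outputs and the clean symbols $x_i$ at the tied positions, and average the density over the other clean symbols. By (4), the triple centered at the block of a tied position $i$ has weight $v(x_i)$, and every other triple that meets it has weight zero. The average is therefore $\prod_i(1+v(x_i))$ times a factor independent of the $x_i$. So the posterior is proportional to $\prod_i\mathbf P^*[x_i]\mathbf\Pi(x_i,t)$, which is (ii).

For (iii), an interval of $2k+1+h$ positions meets at most $2K+6+h/L$ blocks. These blocks contain at most $6+h/L$ triples. By Lemma 4, the density of the output on the interval lies between $\kappa^{6+h/L}$ and its reciprocal. In particular, a window $c$ has probability between $\kappa^6\mathbf Q(c)$ and $\kappa^{-6}\mathbf Q(c)$ at every position.

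Two occurrences of $c$ at distance $1\le h\le3k$ have probability at most

$$\kappa^{-6-h/L}\,\mathbf Q(c)\,Q_{\max}^{\min\{h,2k+1\}}\le\kappa^{-6}\,\mathbf Q(c)\big(\kappa^{-1/L}Q_{\max}^{1/2}\big)^h .$$

By (7), these bounds sum to at most $C\mathbf Q(c)$. Windows at distance $h>3k$ are separated by $K$ whole blocks, one from each chain, so they are independent. Thus (iii) holds with a constant $B$.

Finally, $\mathcal T$ fixes fewer than $6L$ coordinates. Inserting the center and overwriting those coordinates maps $u\in\mathcal Z^{2k}$ to some $c\in\mathcal T$ with $\psi(\mathbf Q(c))\ge Q_{\min}^{6L}\psi(\mathbf Q(u))$. This map is at most $M^{6L}$-to-one. Lemma 1 completes the proof. □

Suppose now that $\mathbf\Pi$ is invertible. Put

$$g_{a,b}=\mathbf\Pi^{-1}(\lambda_a\odot\pi_b),\qquad \rho=\max_{\mathbf P}\sum_z\sqrt{\mathbf P^T\pi_z}\ \in(1,\sqrt M\,].$$

Then

$$\sum_z\mathbf\Pi(x,z)\,g_{a,b}(z)=\mathbf\Pi(x,b)\,\Lambda(x,a).\tag{8}$$

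Let $u_i$ be the noisy context at position $i$. On a window with context $u$ and center $b$, the DUDE outputs a symbol $a$ minimizing $\sum_{i:u_i=u}g_{a,b}(Z_i)$. The next lemma is a routine sharpening of the analysis in [1]. The removal of the factor $\sqrt k$ was anticipated in [2].

**Lemma 6.** The regret of the DUDE relative to $\hat D_k$ is at most $C\rho^{2k}/\sqrt N$.

**Proof** For any input distribution on $\mathcal A^m$, the output distribution $p$ satisfies $\sum_u\sqrt{p(u)}\le\rho^m$. This follows by induction, since the law of each output given the earlier ones is a mixture of rows of $\mathbf\Pi$.

Let $\xi_i=g_{a,b}(Z_i)-1(Z_i=b)\Lambda(x_i,a)$, which has mean zero by (8). Let $S_{u,a,b}=\sum_i1(u_i=u)\xi_i$. The regret is at most $\frac2N\sum_{u,a,b}E|S_{u,a,b}|$.

Terms of $S_{u,a,b}$ at distance greater than $k$ are uncorrelated, because $Z_i$ then enters their product only through $\xi_i$. Terms at distance $1\le h\le k$ can both be nonzero only if $u$ lies in the set $\mathcal U_h$ of contexts that agree with their own shift by $h$ wherever both are defined. Such a context is determined by $h+1$ fixed coordinates.

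With $p(u)=\frac1N\sum_i\Pr(u_i=u)$, we obtain

$$\sum_uE|S_{u,a,b}|\le C\sqrt N\Big(\sum_u\sqrt{p(u)}+\sum_{h=1}^k\sum_{u\in\mathcal U_h}\sqrt{p(u)}\Big)\le C\sqrt N\Big(\rho^{2k}+\sum_{h=1}^k\rho^{h+1}\Big).$$

Since $\rho>1$, this is at most $C\sqrt N\rho^{2k}$. □

**Corollary 7.** Let $\mathbf\Pi$ be invertible, and suppose that an admissible $\mathbf P$ attains $\rho$. Then $\hat R_k^*(n)$ is within constant factors of $\rho^{2k}/\sqrt N$ whenever $N\ge Q_{\min}^{-2k}$. If $\mathbf Q$ is uniform on $\mathcal A$, then for all $k\ge0$ and $n>2k$,

$$\eta\min\Big\{1,\frac{M^k}{\sqrt{n-2k}}\Big\}\le\hat R_k^*(n)\le C\min\Big\{1,\frac{M^k}{\sqrt{n-2k}}\Big\}.$$

The DUDE attains the upper bounds. □

Call $\mathbf\Pi$ *balanced* if some input of full support has uniform output. The last display applies to every neutralizable pair with an invertible balanced channel. Balanced channels include all doubly stochastic channels, all binary channels with both crossover probabilities below $1/2$, and all channels sufficiently close to the identity.

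**Example 2.** For the BSC with Hamming loss, the loss-neutral distributions give the base $1+2\sqrt{q(1-q)}$ in (1), where $q=2\delta(1-\delta)$. This base is less than $2$, and it tends to $1$ as $\delta\to0$. By Corollary 7, the true order is $\min\{1,2^k/\sqrt N\}$ for every $\delta\in(0,1/2)$. □

## 4 Compound Decision

In this section and the next, $\mathbf\Pi$ is invertible and has positive entries, the largest of which is $\beta<1$. We show that $\bar R_k^*(n)$ is of smaller order than $M^k/\sqrt n$.

The idea is to use slightly longer windows. Decisions at $J$ neighboring positions are governed by one joint distribution, so their expected losses satisfy many linear relations. These force one of two outcomes. Either the longer windows gain enough to pay for all estimation errors, or the close decisions can be estimated unusually well.

Fix a large $k$ and put

$$d=M^{2k+1},\qquad J=\lfloor\sqrt k\rfloor,\qquad A=k^{1/20},\qquad \ell=\lfloor k/8\rfloor .$$

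Terms $o(1)$ refer to $n\to\infty$. They may depend on $k$, but they are uniform in the clean sequence and in its distribution. Positions are read modulo $n$, which changes normalized losses by $O(k/n)$.

We use one standard fact. Let $S=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are centered, bounded and finitely dependent, with bound and range independent of $n$. Only $O(n)$ joint cumulants of each order are nonzero, so the cumulants of $S$ of order at least three are $o(1)$. Each fixed moment of $S$ is therefore within $o(1)$ of the corresponding Gaussian moment. In particular, for fixed even $r$,

$$\|S\|_r\le\sqrt{r\operatorname{Var}S}+o(1).\tag{9}$$

### 4.1 Sample splitting

Let $X^n$ have an arbitrary distribution. The *word* at $i$ is $Z_{i+1-k}^{i+J+k}$, with coordinates indexed by $1-k,\dots,J+k$. Let $p(y)$ and $p(c)$ be the expected frequencies of a word $y$ and a window $c$, given $X^n$. Let $y^{j,z}$ be $y$ with coordinate $j$ replaced by $z$. Positivity of $\mathbf\Pi$ gives $p(y^{j,z})\le Cp(y)$.

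A *site* is a pair $e=(y,j)$ with $1\le j\le J$. Its window is $c(e)=y_{j-k}^{j+k}$. In sums over sites, $y$ denotes the word of the site. A *cell* is the set of all sites whose words have given values outside the coordinates $1,\dots,J$.

A window or context is *regular* if the substrings of length $\ell$ in its left half are all distinct. By a union bound, at most $k^2M^{-\ell}d$ windows are irregular.

Cut the positions into segments of lengths between $2k$ and $4k$. Label the segments independently and uniformly by $0$, $1$ or $2$. A position has *class* $r$ if its segment and both adjacent segments have label $r$. This has probability $1/27$. Let $\omega$ consist of $X^n$ and the labels, and put

$$\tilde p^r(y)=\frac{27}n\big|\{i\text{ of class }r:\text{ the word at $i$ is }y\}\big|,\qquad p^r=E[\tilde p^r\mid\omega].$$

Words of different classes use disjoint positions. Hence $\tilde p^0,\tilde p^1,\tilde p^2$ are independent given $\omega$.

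For a function $p'$ on words, define

$$\Theta[p']_{e,a}=\frac{\sqrt{nd}}J\sum_zg_{a,y_j}(z)\,p'(y^{j,z}),\qquad \Theta[p']_{c,a}=\sum_{e:\,c(e)=c}\Theta[p']_{e,a}.$$

By (8), $\Theta[p]_{c,a}=\sqrt{nd}\,\lambda_a^T\bar{\mathbf q}_c$. Set

$$\theta=\Theta[p^1],\qquad Y^0=\Theta[\tilde p^0],\qquad Y=\Theta[\tilde p^1],\qquad W=Y-\theta .$$

**Lemma 8.** The following estimates hold for large $k$.

(a) $E\sum_y|p^r(y)-p(y)|\le C\sqrt{k\beta^{2k}M^{2k+J}/n}$.

(b) $\operatorname{Var}(Y_{c,a}\mid X^n)$ is at most $Ckd\,p(c)$, and at most $Cd\,p(c)$ if $c$ is regular. If $F$ is a set of sites with a common regular window, then
$$\operatorname{Var}\Big(\sum_{e\in F}W_{e,a}\,\Big|\,\omega\Big)\le\frac{Cd}J\sum_{e\in F}p(y).$$

(c) For any coefficients $h_{e,a}$,
$$\operatorname{Var}\Big(\sum_{e,a}h_{e,a}W_{e,a}\,\Big|\,\omega\Big)\le\frac{Ckd}J\sum_{e,a}p(y)\,h_{e,a}^2 .$$

(d) Suppose $h$ is supported on sites of one cell whose windows are regular and satisfy $p(c(e))\le A/d$. Then
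$$\operatorname{Var}\Big(\sum_{e,a}h_{e,a}W_{c(e),a}\,\Big|\,\omega\Big)\le CA\sum_{e,a}h_{e,a}^2 .$$

**Proof** See the Appendix. □

Let $\hat\theta=E[\theta\mid\tilde p^0,\tilde p^1]$, and define

$$\mathcal R=E\sum_c\big(\min_a\hat\theta_{c,a}-\min_a\theta_{c,a}\big),\qquad \mathcal G=E\sum_c\Big(\min_a\hat\theta_{c,a}-\sum_{e:\,c(e)=c}\min_a\hat\theta_{e,a}\Big).$$

Thus $\mathcal R$ is the cost of estimation on windows, and $\mathcal G$ is the gain from using words instead. Every term of $\mathcal G$ is nonnegative. For any choice $a(c)$ that depends only on $\tilde p^0$ and $\tilde p^1$,

$$\mathcal R\le E\sum_c\big(\theta_{c,a(c)}-\min_a\theta_{c,a}\big).\tag{10}$$

Let $\varepsilon_c=\max_a|Y^0_{c,a}-\theta_{c,a}|$. Given $X^n$, the vectors $Y^0$ and $Y$ have the same law, and $\theta$ is a conditional expectation of $Y$. So Lemma 8(b) and the Cauchy–Schwarz inequality give

$$E\sum_{c\text{ regular}}\varepsilon_c^2\le Cd,\qquad E\sum_{c\text{ irregular}}\varepsilon_c\le\frac dk,\qquad E\sum_c\varepsilon_c\le Cd.\tag{11}$$

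Choosing $a(c)$ to minimize $Y^0_{c,a}$ costs at most $2\varepsilon_c$ in (10). Hence $\mathcal R\le C_0d$ for a constant $C_0$.

### 4.2 Close decisions

Write $E_0$ for expectation given $\tilde p^0$, and define weights

$$w(y)=E_0\,p(y)+M^{-2k-J}.$$

They sum to $2$ and satisfy $w(y^{j,z})\le Cw(y)$. Let $\Omega$ be the event that $p(y)\le w(y)$ for all $y$. Since

$$E\big(p(y)-E_0p(y)\big)^2\le E\big(p(y)-\tilde p^0(y)\big)^2=O(k/n),$$

we have $\Pr(\Omega)=1-o(1)$.

Call a window $c$ *retained* if it is regular and $\frac1J\sum_{e:c(e)=c}w(y)\le A/d$. At most $2d/A$ regular windows are not retained. On $\Omega$, every retained window has $p(c)\le A/d$.

For retained $c$, form the short list

$$O_c=\{a:\ Y^0_{c,a}\le\min_bY^0_{c,b}+A\}.$$

Let $\mathcal S$ be the set of triples $s=(c,a,b)$ with $c$ retained and $a,b\in O_c$. Let $\tilde{\mathcal S}$ be the set of triples $\sigma=(e,a,b)$ for which $s(\sigma)=(c(e),a,b)$ lies in $\mathcal S$. Both sets are functions of $\tilde p^0$. A triple used as a subscript denotes a difference, as in $\theta_s=\theta_{c,a}-\theta_{c,b}$. Finally, put

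$$\Delta=\hat\theta-\theta=W-E[W\mid\tilde p^0,\tilde p^1].$$

**Lemma 9.** For all sufficiently large $n$, if $\mathcal G\le C_0d$, then $E\sum_{s\in\mathcal S}\Delta_s^2\le Cd/A$.

**Proof** *Step 1: the estimated differences are small.* For $a\in O_c$ we have

$$\hat\theta_{c,a}-\min_b\hat\theta_{c,b}\le A+2E[\varepsilon_c\mid\tilde p^0,\tilde p^1].$$

The sum $\sum_{e:c(e)=c}(\hat\theta_{e,a}-\min_b\hat\theta_{e,b})$ equals the left side plus the term of $\mathcal G$ indexed by $c$. Also, $|\hat\theta_{e,a}-\hat\theta_{e,b}|$ is at most the sum of the excesses of $\hat\theta_{e,a}$ and $\hat\theta_{e,b}$ over the minimum at $e$. By (11),

$$E\sum_{\sigma\in\tilde{\mathcal S}}|\hat\theta_\sigma|\le CAd.\tag{12}$$

*Step 2: the error is a trace.* Let $W^\dagger$ be a copy of $W$ obtained from an independent use of the channel with the same $\omega$. For $s\in\mathcal S$ put $V_s=(W_s-W_s^\dagger)1_\Omega$. Given $(\omega,\tilde p^0)$, the vector $V$ is symmetric about zero.

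We have $E_0\Delta_sW_s=E_0\Delta_s^2$ and $E_0\Delta_sW_s^\dagger=0$. The moments of $W$ are bounded in $n$, so inserting $1_\Omega$ costs $o(1)$. For $\sigma,\sigma'\in\tilde{\mathcal S}$ in the same cell, define

$$T_{\sigma\sigma'}=E_0\big[\Delta_\sigma V_{s(\sigma')}\big].$$

Since $\Delta_s=\sum_{\sigma:s(\sigma)=s}\Delta_\sigma$, we get

$$E\sum_{s\in\mathcal S}\Delta_s^2=E\sum_{\sigma\in\tilde{\mathcal S}}T_{\sigma\sigma}+o(1).\tag{13}$$

*Step 3: the rows of $T$ are short.* Let $t_\sigma$ be the Euclidean norm of row $\sigma$. We claim that

$$E\sum_\sigma t_\sigma\le CA^2d.\tag{14}$$

Write $t_\sigma=E_0\Delta_\sigma U_\sigma$. Here $U_\sigma$ is a linear combination of the $V_{s(\sigma')}$ in the cell, whose coefficients form a unit vector determined by $\tilde p^0$. Lemma 8(d) and (9) give $E_0U_\sigma^{200}\le CA^{100}$.

Let $U'_\sigma$ be $U_\sigma$ clipped to $[-A,A]$, and let $U''_\sigma=U_\sigma-U'_\sigma$. By symmetry, $E_0\theta_\sigma U'_\sigma=0$. So (12) gives

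$$E\sum_\sigma\Delta_\sigma U'_\sigma=E\sum_\sigma\hat\theta_\sigma U'_\sigma\le CA^2d .$$

For the remainder we have $E_0(U''_\sigma)^2\le CA^{100-198}\le k^{-4}$. In terms of the norm $\|h\|_w^2=\frac1J\sum_\sigma w(y)h_\sigma^2$, this gives

$$E\|U''\|_w^2\le Ck^{-4}.\tag{15}$$

Draw $\omega'$ from the posterior of $\omega$ given $(\tilde p^0,\tilde p^1)$, conditionally independently of everything else. Define $W'$ and $\Omega'$ from $(\omega',\tilde p^0,\tilde p^1)$, which has the same law as $(\omega,\tilde p^0,\tilde p^1)$. Then

$$E\sum_\sigma\Delta_\sigma U''_\sigma=E\sum_\sigma W_\sigma U''_\sigma-E\sum_\sigma W'_\sigma U''_\sigma .$$

We bound the absolute value of the second term. The argument uses no independence between $W'$ and $U''$, so it applies to the first term as well.

Insert $1_{\Omega'}$ at cost $o(1)$. Next, round each $V_s$ to the nearest point of $d^{-5}\mathbb Z\cap[-d^5,d^5]$ before computing $U''$. The rounding error is at most $(1+V_s^2)/d^5$, and $E_0V_s^4\le CA^2$. So each $U''_\sigma$ changes by at most $d^{-4}$ in $L^2$. There are at most $d^2$ possible triples $\sigma$, and $\|W'_\sigma\|_2\le d$ by Lemma 8(c). Rounding therefore changes the expectation by at most $1$, and it preserves (15).

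After rounding, $U''$ lies in a set $\mathcal B$ that is determined by $\tilde p^0$ and has at most $e^{Ckd}$ elements. Condition on $(\omega',\tilde p^0)$ in $\Omega'$. By Lemma 8(c), for each nonzero $h\in\mathcal B$ the variable $\sum_\sigma W'_\sigma h_\sigma/\|h\|_w$ is centered and has variance at most $Ckd$. Its coefficients are bounded independently of $n$, because $w(y)\ge M^{-2k-J}$.

Apply (9) with $r=2kd$, and bound the $r$-th power of a maximum by the sum of the $r$-th powers. This gives

$$E\Big[1_{\Omega'}\max_{h\in\mathcal B\setminus\{0\}}\frac{(\sum_\sigma W'_\sigma h_\sigma)^2}{\|h\|_w^2}\Big]\le C(kd)^2 .$$

By (15) and the Cauchy–Schwarz inequality, the term in question is at most $Cd/k$. This proves (14).

*Step 4: long rows.* Call $\sigma$ *long* if $t_\sigma>A^4d\,w(y)/J$. This property is determined by $\tilde p^0$, and (14) gives

$$E\,\frac1J\sum_{\sigma\text{ long}}w(y)\le\frac C{A^2}.$$

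Let $\Delta_s^{\rm long}$ be the sum of $\Delta_\sigma$ over the long $\sigma$ with $s(\sigma)=s$. Subtracting a conditional expectation cannot increase a second moment. So Lemma 8(b) and $E_0p(y)\le w(y)$ give $E\sum_s(\Delta_s^{\rm long})^2\le Cd/A^2$. The same lemma gives $E\sum_sV_s^2\le Cd$. Hence

$$E\sum_{\sigma\text{ long}}T_{\sigma\sigma}=E\sum_s\Delta_s^{\rm long}V_s\le Cd/A .$$

*Step 5: the other rows.* Group the remaining $\sigma$ by their cell and by the integer $l$ with $2^{-l}<w(y)\le2^{1-l}$. For one group, let $\nu$ be the number of distinct words $y^{j,z}$ arising from its sites.

Each $\Delta_\sigma$ is a fixed linear combination of the errors $E[p^1(y')\mid\tilde p^0,\tilde p^1]-p^1(y')$ at these $\nu$ words. So the principal submatrix of $T$ indexed by the group has rank at most $\nu$. It has at most $M^2J\nu$ rows, each of norm at most $2^{1-l}A^4d/J$.

The trace of a matrix is at most the square root of its rank times its Frobenius norm. The group thus contributes at most

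$$\sqrt\nu\cdot\sqrt{M^2J\nu}\cdot\frac{2^{1-l}A^4d}J\le\frac{CA^4d}{\sqrt J}\,\nu2^{-l}.$$

Every word counted by $\nu$ has weight within a constant factor of $2^{-l}$. Each word is therefore counted in a bounded number of groups, and the sum of $\nu2^{-l}$ over all groups is at most $C\sum_yw(y)=2C$. Since $\sqrt J\ge A^5/2$, the total contribution is at most $Cd/A$.

Steps 4 and 5, together with (13), prove the lemma. □

**Theorem 10.** If $\mathbf\Pi$ is invertible and has positive entries, then for every loss and all sufficiently large $k$,

$$\limsup_{n\to\infty}\sqrt n\,\bar R_k^*(n)\le Ck^{-1/40}M^k .$$

**Proof** There are finitely many clean sequences and deterministic denoisers. By the minimax theorem, it suffices to find, for each distribution of $X^n$, a denoiser with the stated average regret.

To denoise position $i$, draw $j$ uniformly from $\{1,\dots,J\}$, and draw labels conditioned on $i-j$ having class 2. Let $y$ be the word at $i-j$ and let $e=(y,j)$. Output a symbol $a(e)$ minimizing $\hat\theta_{e,a}$.

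Given $\omega$, words of class 2 are independent of $\hat\theta$. So by (8) the average loss is $(nd)^{-1/2}E\sum_e\Theta[p^2]_{e,a(e)}$. The benchmark is $(nd)^{-1/2}E\sum_c\min_a\Theta[p]_{c,a}$. Lemma 8(a) lets us replace both $p^2$ and $p$ by $p^1$, and gives

$$\sqrt{nd}\times(\text{average regret})\le\mathcal R-\mathcal G+d/k+o(1).$$

If $\mathcal G>C_0d$, then $\mathcal R-\mathcal G<0$ and we are done. Otherwise Lemma 9 applies, and we bound $\mathcal R$ by (10).

On a window that is not retained, choose the minimizer of $Y^0_{c,a}$. By (11) and the Cauchy–Schwarz inequality, these windows contribute at most $Cd/\sqrt A$.

On a retained window, choose the minimizer of $\hat\theta_{c,a}$ over $O_c$. Its excess over the best member of $O_c$ is at most $\max_{a,b\in O_c}|\Delta_{(c,a,b)}|$. If $2\varepsilon_c\le A$, then $O_c$ contains a minimizer of $\theta_{c,a}$. Otherwise its best member is within $2\varepsilon_c\le4\varepsilon_c^2/A$ of the minimum. By (11) and Lemma 9, retained windows contribute at most

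$$\frac{Cd}A+\Big(d\,E\sum_{s\in\mathcal S}\Delta_s^2\Big)^{1/2}\le\frac{Cd}{\sqrt A}.$$

Dividing by $\sqrt{nd}$ proves the theorem. □

## 5 The Leading Constant

For a stationary source $\mu$, put

$$\mathbf q^\mu_c[x]=\Pr(X_0=x,\ Z_{-k}^k=c),\qquad D_k(\mu)=\sum_c\min_a\lambda_a^T\mathbf q_c^\mu .$$

Let $\mathcal N_k$ be the set of stationary sources with $D_m(\mu)=D_k(\mu)$ for all $m\ge k$. These are the sources for which a $k$-th order denoiser is Bayes optimal. All i.i.d. sources belong to $\mathcal N_k$.

For a nonnegative vector $\mathbf q$, let $G(\mathbf q)$ have independent centered Gaussian components with variances $\mathbf q[x]$. Let $\operatorname{Opt}(\mathbf q)$ be the set of minimizers of $\lambda_a^T\mathbf q$. Define

$$\gamma(\mathbf q)=E\max_{a\in\operatorname{Opt}(\mathbf q)}\lambda_a^TG(\mathbf q),\qquad \Gamma_k=\max_{\mu\in\mathcal N_k}\sum_c\gamma(\mathbf q_c^\mu).$$

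Only tied windows contribute to the sum. The maximum exists because $\gamma$ is upper semicontinuous and $\mathcal N_k$ is weakly compact.

**Lemma 11.** For large $k$, uniformly in $x^n$,

$$\sqrt n\,\Big|\hat D_k(x^n)-\sum_cE\min_a\lambda_a^T\Big(\bar{\mathbf q}_c+\frac{G(\bar{\mathbf q}_c)}{\sqrt n}\Big)\Big|\le\frac{M^k}k+o(1).$$

**Proof** Let $\Sigma_c$ be the covariance matrix of $\sqrt n(\mathbf q_c-\bar{\mathbf q}_c)$. By the cumulant estimate preceding (9), this vector converges to a Gaussian, in law and in moments, along any subsequence on which $\Sigma_c$ converges. Its Wasserstein distance from the centered Gaussian with covariance $\Sigma_c$ is therefore $o(1)$, uniformly in $x^n$.

The covariance computation in part (b) of the Appendix gives

$$\|\Sigma_c-\operatorname{diag}\bar{\mathbf q}_c\|\le Ck\beta^{k/4}p(c)$$

for regular $c$, and the bound $Ck\,p(c)$ for all $c$. Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ in operator norm, and $\min_a\lambda_a^T(\cdot)$ is Lipschitz. By the Cauchy–Schwarz inequality, replacing every $\Sigma_c$ by $\operatorname{diag}\bar{\mathbf q}_c$ costs at most

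$$C\sqrt{kd}\,\big(\beta^{k/8}+kM^{-\ell/2}\big)\le M^k/k .\qquad\square$$

**Theorem 12.** Let $(\mathbf\Pi,\mathbf\Lambda)$ be neutralizable, with $\mathbf\Pi$ invertible and positive. For all sufficiently large $k$,

$$\Gamma_k-\frac{M^k}k\le\liminf_{n\to\infty}\sqrt n\,\hat R_k^*(n)\le\limsup_{n\to\infty}\sqrt n\,\hat R_k^*(n)\le\Gamma_k+Ck^{-1/40}M^k .$$

If $\mathbf\Pi$ is also balanced, then $\Gamma_k$ is of exact order $M^k$, and the lower and upper limits both equal $\Gamma_k\big(1+O(k^{-1/40})\big)$.

**Proof** For the lower bound, fix $\mu\in\mathcal N_k$. Let $X^n$ consist of independent pieces of length $\lfloor n^{2/3}\rfloor$ drawn from $\mu$, the last one truncated. Since $\mu\in\mathcal N_k$, every denoiser has average loss at least $D_k(\mu)$.

As a function of $X^n$, the vector $\bar{\mathbf q}_c$ converges in probability to $\mathbf q_c^\mu$, and its mean is $\mathbf q_c^\mu+o(n^{-1/2})$. In Lemma 11 we may therefore replace $G(\bar{\mathbf q}_c)$ by an independent $G(\mathbf q_c^\mu)$. Jensen's inequality then gives

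$$E\hat D_k(X^n)\le\sum_cE\min_a\lambda_a^T\Big(\mathbf q_c^\mu+\frac{G(\mathbf q_c^\mu)}{\sqrt n}\Big)+\frac{M^k/k+o(1)}{\sqrt n}.$$

Restricting each minimum to $\operatorname{Opt}(\mathbf q_c^\mu)$ bounds the sum by $D_k(\mu)-n^{-1/2}\sum_c\gamma(\mathbf q_c^\mu)$. This proves the lower bound.

For the upper bound, fix $m>k$. Use the DUDE of order $m$ with probability $n^{-1/4}$, and otherwise use a denoiser attaining $\bar R_k^*(n)$. Let $x^n$ be a worst-case sequence for this mixture. By Lemma 6 and Theorem 10,

$$\sqrt n\,\hat R_k^*(n)\le\sqrt n\big(\bar D_k-\hat D_k\big)(x^n)-n^{1/4}\big(\bar D_k-\bar D_m\big)(x^n)+Ck^{-1/40}M^k+o(1).\tag{16}$$

Pass to a subsequence along which the left side tends to its upper limit and the empirical block distributions of $x^n$ converge to those of a stationary source $\mu_m$.

By Lemma 11, the first term on the right of (16) is at most

$$\sum_cE\max_a\Big(\lambda_a^TG(\bar{\mathbf q}_c)-\sqrt n\big(\lambda_a^T\bar{\mathbf q}_c-\min_b\lambda_b^T\bar{\mathbf q}_c\big)\Big)+\frac{M^k}k+o(1).$$

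The subtracted quantity is nonnegative, and it tends to infinity when $a\notin\operatorname{Opt}(\mathbf q_c^{\mu_m})$. So the upper limit of this expression is at most $\sum_c\gamma(\mathbf q_c^{\mu_m})+M^k/k$.

The left side of (16) is nonnegative, and $\bar D_k-\bar D_m\ge-O(m/n)$. It follows that $D_m(\mu_m)=D_k(\mu_m)$, and that

$$\limsup_{n\to\infty}\sqrt n\,\hat R_k^*(n)\le\sum_c\gamma(\mathbf q_c^{\mu_m})+Ck^{-1/40}M^k ,$$

where $C$ does not depend on $m$.

Now let $m\to\infty$ along a subsequence on which $\mu_m$ converges weakly to some $\mu$. The functions $D_{m'}$ are continuous and nonincreasing in $m'$, so $\mu\in\mathcal N_k$. Upper semicontinuity of $\gamma$ gives the upper bound. The last assertion follows from Corollary 7. □

**Example 3.** Consider a positive invertible binary channel with Hamming loss. Let $h_z$ be the harmonic mean of $\mathbf\Pi(0,z)$ and $\mathbf\Pi(1,z)$. A tied window with center $z$ and context $u$ has probability $h_z\Pr(u)$, and it contributes $\sqrt{h_z\Pr(u)/(2\pi)}$. By invertibility, at most one center is tied in a context of positive probability. Hence

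$$\Gamma_k\le2^k\sqrt{\max\{h_0,h_1\}/(2\pi)}.$$

Suppose that $h_1=1/2$, as when $\mathbf\Pi(0,1)=3/8$ and $\mathbf\Pi(1,1)=3/4$. Then $h_0\le1/2$. The i.i.d. source that is loss-neutral at the symbol $1$ has uniform output, so it attains the bound. Thus $\Gamma_k=2^k/\sqrt{4\pi}$.

For the BSC with $0<\delta<1/2$, Example 2 shows that i.i.d. sources attain only an exponentially small fraction of $\Gamma_k$. □

## 6 Discussion

Theorem 5 contains Theorems 6 and 10 of [2], up to the value of the constant, as the case where $\mathbf P$ is loss-neutral and $k=o(\log n)$. It requires neither invertibility nor positivity of the channel.

For positive, invertible, balanced channels, Theorem 10 and Corollary 7 separate the two benchmarks: as $n$ and then $k$ tend to infinity, $\bar R_k^*(n)/\hat R_k^*(n)$ tends to zero. To leading order, the omniscient regret comes from the benchmark's access to the realized noise.

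Some questions remain open. Theorem 12 does not show that $\sqrt n\,\hat R_k^*(n)$ converges for each fixed $k$, and we have no closed form for $\Gamma_k$ on the BSC. The exponent $1/40$ has not been optimized. The denoiser of Theorem 10 comes from the minimax theorem, and we do not give an efficient implementation. Finally, when no admissible distribution attains $\rho$, Theorem 5 and Lemma 6 do not match up to a constant.

## Appendix: Proof of Lemma 8

Given $X^n$, the outputs are independent. Any prescribed values at $m$ positions have probability at most $\beta^m$.

**(a)** Let $P_i(y)\le\beta^{2k}$ be the probability, given $X^n$, that the word at $i$ is $y$. Then

$$p^r(y)=\frac{27}n\sum_i1(i\text{ has class }r)\,P_i(y).$$

Its conditional mean is $p(y)$. The class indicators have dependence range $O(k)$, so

$$\operatorname{Var}(p^r(y)\mid X^n)\le\frac{Ck}{n^2}\sum_iP_i(y)^2\le\frac{Ck\beta^{2k}p(y)}n .$$

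Sum the square roots over the $M^{2k+J}$ words and apply the Cauchy–Schwarz inequality.

**(b)** Let $\xi_i$ be bounded by $C$, depend on $Z_{i-k-J}^{i+k+J}$ and on labels within distance $O(k)$ of $i$, and vanish unless the context at $i$ is a given $u$. Condition on $X^n$ or on $\omega$. Only $O(k)$ shifts have nonzero covariance, so

$$\operatorname{Var}\sum_i\xi_i\le Ck\sum_i\Pr(\xi_i\ne0).$$

If $u$ is regular, two of its occurrences are more than $k/2$ apart. At such a shift $m$, the second context contains at least $k/4$ positions that $\xi_i$ does not read. Hence, for $m\ne0$,

$$E|\xi_i\xi_{i+m}|\le C\beta^{k/4}\Pr(\xi_i\ne0).$$

Also $|E\xi_i\,E\xi_{i+m}|\le C\beta^{2k}\Pr(\xi_i\ne0)$ for all $m$. So for regular $u$,

$$\Big|\operatorname{Var}\sum_i\xi_i-\sum_iE\xi_i^2\Big|\le Ck\beta^{k/4}\sum_i\Pr(\xi_i\ne0).$$

In particular the variance is at most $C\sum_i\Pr(\xi_i\ne0)$.

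For a set $F$ of sites with a common window, $\sum_{e\in F}Y_{e,a}$ is an average over $j$ of sums $\sqrt{d/n}\sum_i\xi_i$ of this kind. In the $j$-th sum,

$$\sum_i\Pr(\xi_i\neq0)\le n\sum_{y:(y,j)\in F}\sum_zp(y^{j,z})\le Cn\sum_{y:(y,j)\in F}p(y).$$

Convexity of the variance gives the bound for $F$. Taking all sites with window $c$, for which $\frac1J\sum_ep(y)=p(c)$, gives the bounds for $Y_{c,a}$.

**(c)** We have $\sum_{e,a}h_{e,a}Y_{e,a}=\sqrt{nd}\sum_y\tilde p^1(y)\Phi(y)$, where

$$\Phi(y)=\frac1J\sum_{j,z,a}h_{(y^{j,z},j),a}\,g_{a,z}(y_j).$$

Words overlap at $O(k)$ shifts, so the variance is at most $Ckd\sum_yp(y)\Phi(y)^2$. Now use $\Phi(y)^2\le\frac CJ\sum_{j,z,a}h_{(y^{j,z},j),a}^2$ and $p(y)\le Cp(y^{j,z})$.

**(d)** All words in the cell share the string $y_{-4\ell+1}^{-3\ell}$, which we call the *anchor*. It appears in the left half of the context of each site $(y,j)$, at a location determined by $j$. A regular context contains it there at most once. Such a context therefore determines $j$, and it determines $y$ except for $y_j$.

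Let $\bar h(u)$ be the sum of $|h_{e,a}|$ over all $a$ and all sites with context $u$. Then $\sum_u\bar h(u)^2\le C\sum_{e,a}h_{e,a}^2$.

The variable in (d) is the centered version of $\sqrt{d/n}\sum_i\xi_i$, where, given $\omega$, $\xi_i$ depends only on the window at $i$ and $|\xi_i|\le C\bar h(u_i)$. Its variance is thus at most $Cd\sum_{u,u'}\bar h(u)\bar h(u')B(u,u')$, where

$$B(u,u')=\frac1n\sum_i\sum_{|m|\le2k}\Big(\Pr(u_i=u,\,u_{i+m}=u')+\Pr(u_i=u)\Pr(u_{i+m}=u')\Big).$$

The matrix $B$ is symmetric and nonnegative. It suffices to show that its row sums on the support of $\bar h$ are at most $CA/d$.

The support has at most $JM^J$ elements. For each of them, $\frac1n\sum_i\Pr(u_i=u)\le CA/d$. The joint probability in $B$ is at most $\Pr(u_i=u)\beta^{|m|-1}$, and the product is at most $\Pr(u_i=u)\beta^{2k}$.

Suppose that $|m|\le2\ell$, and that the contexts $u,u'$ of sites $(y,j),(y',j')$ occur at $i$ and $i+m$. The anchor of $u'$ then lies within the positions $i-7\ell,\dots,i-\ell$, which are in the left half of $u$. Regularity forces $j'=j+m$. The two words are therefore aligned, and $u'$ is determined by $u$ and $Z_i$. So at most $M$ contexts $u'$ have nonzero joint probability at such a shift.

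Each row sum is consequently at most

$$\frac{CA}d\Big(M\sum_{m\ge0}\beta^{m-1}+kJM^J\beta^{2\ell}\Big).$$

Since $J\le\sqrt k$ and $\ell=\lfloor k/8\rfloor$, the expression in parentheses is bounded in $k$. □
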